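# Deterministic Policy Gradients under Discrete Noise: An Exact Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deterministic policy gradient when the transitions have no density, because the next state is drawn from finitely many smooth branches. Earlier theorems require the discount factor to offset the *sum* of the probability-weighted sensitivities of all paths. We show that, for almost every smooth system, it only has to offset their *root sum of squares*. The dynamics may be chaotic, non-invertible or degenerate, and the branch probabilities are arbitrary. With Lipschitz constant $L$ and probability vector $w$, the condition $\gamma L<1$ becomes $\gamma L|w|_2<1$. One fair coin flip per step therefore gives the policy gradient at every discount factor when $L\le\sqrt2$. We prove that the threshold is exact for every $w$.

## 1. Introduction

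Many actor-critic methods for continuous control rest on the deterministic policy gradient theorem of Silver et al. (2014). That theorem assumes a transition density that is differentiable in the action. Physical simulators rarely have one: they are deterministic, or they make a few discrete random choices at each step.

Cai et al. (2018) extended the theorem to transitions with a deterministic component, provided that discounting outweighs the expansion of the dynamics. Some restriction is needed, since expanding dynamics can produce non-differentiable values and objectives (Wang et al., 2023; Harder and Peitz, 2024). However, this one is severe. With no density component and $\gamma=0.99$, nearby states may separate by only about one percent per step.

In this paper we determine how far discrete noise relaxes the restriction. The gradient of the value function is a sum over paths, and earlier arguments bound each term separately. We prove that, for almost every system, the terms cancel at the exponential rate expected of independent random signs. The noise may have arbitrarily small amplitude and as few as two outcomes. We then construct open sets of systems on which the conclusion fails as soon as the resulting threshold is exceeded.

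## 2. Background

### 2.1. Preliminaries

The state space is the torus $\mathcal S=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and the action space $\mathcal A$ is Euclidean. A deterministic policy $\mu_\theta:\mathcal S\to\mathcal A$ has parameters in an open set $\Theta\subset\mathbb R^n$. Given a reward $r$, a discount factor $\gamma\in(0,1)$ and an initial distribution $p_1$, we write $V^\theta$ and $Q^\theta$ for the value functions. The objective is $J(\theta)=\int V^\theta\,dp_1$, and $\rho^\theta=\sum_{t\ge1}\gamma^{t-1}\mathbb P(s_t\in\cdot)$ is the discounted state distribution.

The transitions consist of a density and $N$ deterministic *branches*,
$$
P(ds'|s,a)=p(s'|s,a)\,ds'+\sum_{i=1}^N w_i(s,a)\,\delta_{f_i(s,a)+g_i(s)}(ds').\tag{1}
$$
The density $p$ may be zero. The data $p,w_i,f_i$ are smooth but otherwise arbitrary, and the $f_i$ may coincide. The vector fields $g=(g_1,\dots,g_N)$ are a fixed part of the environment. Our main theorem holds for *almost every* $g$, for example with probability one when $g$ has independent centred Gaussian Fourier coefficients of variance $\epsilon^2e^{-|k|}$, for any $\epsilon>0$. Appendix A gives the precise conditions.

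The closed-loop branches and weights are
$$
F_i(s)=f_i(s,\mu_\theta(s))+g_i(s),\qquad W_i(s)=w_i(s,\mu_\theta(s)).
$$
For a word $v=v_1\cdots v_t$ in the letters $1,\dots,N$, let $F_v=F_{v_t}\circ\dots\circ F_{v_1}$ and $s_v=F_v(s)$. The probability of following $v$ from $s$ is $W_v(s)=\prod_{l=1}^tW_{v_l}(s_{v_1\cdots v_{l-1}})$.

### 2.2. Deterministic Policy Gradient Theorems

The identity in question is
$$
\nabla_\theta J(\theta)=\int_{\mathcal S}\nabla_\theta\mu_\theta(s)\,\nabla_aQ^\theta(s,a)\big|_{a=\mu_\theta(s)}\,\rho^\theta(ds).\tag{2}
$$
Silver et al. (2014) proved it for $N=0$. Cai et al. (2018) treat $N=1$ under the condition $\gamma\,d\,c\max_sW_1(s)<1$, where $c$ bounds the entries of $DF_1$, or under an eigenvalue condition on products of weighted Jacobians. For general $N$, differentiating term by term gives (2) when
$$
\gamma\sup_s\sum_iW_i(s)\|DF_i(s)\|<1.\tag{3}
$$
If $p=0$ and every branch expands by $L$, this reads $\gamma L<1$ however many branches there are.

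## 3. Gradients under Discrete Noise

We first describe informally why (3) is wasteful. We then state the main theorem and show that its threshold is exact. The proofs are in Appendices B and C.

### 3.1. Cancellation between Paths

Unrolling the Bellman equation for $m$ steps writes $\nabla V^\theta(s)$ as
$$
\gamma^m\sum_{|v|=m}W_v(s)\,DF_v(s)^\top\nabla V^\theta(s_v)
$$
plus terms that do not involve $\nabla V^\theta$. Since $V^\theta$ is bounded, a very large gradient must oscillate. If the end points $s_v$ are in general position, the summands should therefore behave as though they had independent signs. This suggests measuring expansion by
$$
\Lambda_m=\sup_s\Big(\sum_{|v|=m}W_v(s)^2\|DF_v(s)\|^2\Big)^{1/2},\qquad
\Lambda(g,\theta)=\lim_{m\to\infty}\Lambda_m^{1/m}.
$$
The sequence $\Lambda_m$ is submultiplicative, so the limit exists and equals $\inf_m\Lambda_m^{1/m}$. In particular,
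$$
\Lambda\le\sup_s\Big(\sum_iW_i(s)^2\|DF_i(s)\|^2\Big)^{1/2}.\tag{4}
$$

### 3.2. Square-Root Policy Gradient Theorem

**Theorem 1.** *Assume conditions A.1 and A.2. For almost every $g$ there is an open set $\Theta_g\subset\Theta$ that contains almost every $\theta$ satisfying*
$$
\gamma\,\Lambda(g,\theta)<1\tag{5}
$$
*and has the following property. For every smooth reward and every initial distribution, $\nabla_aQ^\theta(s,a)$ exists and is continuous on $\mathcal S\times\mathcal A\times\Theta_g$, the objective $J$ is continuously differentiable on $\Theta_g$, and (2) holds there.*

*For each prescribed $\theta$, almost surely (5) implies $\theta\in\Theta_g$. If $n<d$ or $N\le1$, then $\Theta_g$ contains every $\theta$ satisfying (5).*

For $N=0$ we have $\Lambda=0$, and there is no restriction on $\gamma$. For $N=1$, the discount bound of Cai et al. implies (5). For $N\ge2$, inequality (4) replaces the $\ell^1$ norm in (3) by the $\ell^2$ norm.

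### 3.3. Exactness of the Threshold

With constant weights $w$ and $L$-Lipschitz branches, Theorem 1 applies when $\gamma L|w|_2<1$. Beyond this point its conclusion can fail for an open set of $g$, so discarding a null set does not help.

**Theorem 2.** *Let $w$ be a positive probability vector, $L\ge2$ an integer and $\gamma\in(0,1)$, with $\gamma L|w|_2>1$. Let $\epsilon>0$. There is a model (1) on $\mathbb T^2$ with $p=0$ and constant weights $w$, a smooth policy class, and a $C^1$-neighbourhood of $g=0$, such that for every $g$ in this neighbourhood:*

1. *all closed-loop branches are $(L+\epsilon)$-Lipschitz;*
2. *for every ball $B\subset\Theta$, there is a smooth reward and an initial density for which $J$ is not Lipschitz on $B$.*

## 4. Examples

Both examples hold for almost every $g$ and $\theta$, in the sense of Theorem 1.

### 4.1. Random Bits

Suppose that each step uses $b$ fair bits to select one of $2^b$ branches, each $L$-Lipschitz. Then $\Lambda\le L2^{-b/2}$, and (2) holds at every discount factor once $b\ge2\log_2L$. Theorem 2 shows that the factor 2 cannot be reduced. For $\gamma=0.99$, a single bit raises the permitted expansion per step from about 1% to about 43%.

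### 4.2. Discretised Differential Equations

Let $f_1=f_2$ be an Euler step of length $h$ for a smooth controlled differential equation, which may be chaotic. For bounded $\Theta$ and small $g$, the branches are $(1+h\ell)$-Lipschitz for some $\ell$ independent of $h$. Suppose that $h\ell\le1/4$ and that the second branch has probability $2h\ell$. Then $|w|_2^2\le1-2h\ell$, so
$$
\Lambda^2\le(1+h\ell)^2(1-2h\ell)\le1.
$$
Thus a single type of arbitrarily small disturbance, occurring $2\ell$ times per unit time on average, gives (2) at every discount factor.

## 5. Discussion and Related Work

The closest results are those of Silver et al. (2014) and Cai et al. (2018). Restrictions on discount times expansion also occur for Lipschitz MDPs (Pirotta et al., 2015). Harder and Peitz (2024) and Na and Lee (2026) obtain smoothness from Gaussian noise. Linear response for random dynamical systems has been established using smoothing noise (Galatolo and Giulietti, 2019) or expanding maps (Bahsoun et al., 2020). Theorem 1 requires neither.

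Several ideas in the proof come from elsewhere. Regularity from discrete noise at typical parameters is familiar from Bernoulli convolutions (Solomyak, 1995). Square-root gains for generic expanding systems appear in Tsujii (2008). Our notion of almost every system follows Hunt et al. (1992), and Lemma 1 is a standard transversality count. Lemma 3 is a flat analogue of the Gaussian divergence inequality (Meyer, 1984; Chen et al., 2026), which we derive from the fact that Jacobian minors are null Lagrangians (Ball, 1977). Lemma 4 adapts the reparametrisations of Yomdin (1987) and Gromov (1987). The last step uses the performance difference identity (Kakade and Langford, 2002) in the manner of Bhandari and Russo (2024).

The result has three limitations. It assumes more smoothness than the earlier theorems. It excludes a null set of systems, as it must, since identical branches give a deterministic system. Finally, Theorem 2 shows exactness over the class of systems with given $L$ and $w$. We do not prove that every individual system fails when $\gamma\Lambda>1$.

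## 6. Conclusion

For almost every smooth system with finitely many branches, the deterministic policy gradient theorem holds whenever discounting outweighs the root sum of squares of the path sensitivities. In terms of the Lipschitz constant and the branch probabilities, the exact threshold is $\gamma L|w|_2=1$.

## References

Bahsoun, W., Ruziboev, M., and Saussol, B. (2020). Linear response for random dynamical systems. *Advances in Mathematics*, 364.

Ball, J. M. (1977). Convexity conditions and existence theorems in nonlinear elasticity. *Archive for Rational Mechanics and Analysis*, 63.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72.

Binyamini, G. and Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Mathematical Journal*, 7.

Cai, Q., Pan, L., and Tang, P. (2018). Deterministic policy gradients with general state transitions. arXiv:1807.03708.

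Chen, F., Chewi, S., Lu, J., and Zhang, M. S. (2026). Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851.

Galatolo, S. and Giulietti, P. (2019). A linear response for dynamical systems with additive noise. *Nonlinearity*, 32.

Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146.

Harder, H. and Peitz, S. (2024). On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

Hunt, B. R., Sauer, T., and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

Meyer, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. In *Séminaire de Probabilités XVIII*.

Na, H. and Lee, D. (2026). Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228.

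Pirotta, M., Restelli, M., and Bascetta, L. (2015). Policy gradient in Lipschitz Markov decision processes. *Machine Learning*, 100.

Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., and Riedmiller, M. (2014). Deterministic policy gradient algorithms. In *ICML*.

Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics*, 142.

Tsujii, M. (2008). Decay of correlations in suspension semi-flows of angle-multiplying maps. *Ergodic Theory and Dynamical Systems*, 28.

Wang, T., Herbert, S., and Gao, S. (2023). Fractal landscapes in policy optimization. In *NeurIPS*.

Yomdin, Y. (1987). Volume growth and entropy. *Israel Journal of Mathematics*, 57.

## A. Regularity Conditions

**Conditions A.1.** The maps $f_i$, $w_i\ge0$ and $(\theta,s)\mapsto\mu_\theta(s)$ are $C^\infty$. The density $p\ge0$ and all its derivatives in $(s,a)$ exist and are continuous in $(s,a,s')$. The measure (1) has total mass one.

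**Conditions A.2.** "Almost every $g$" refers to any fixed Borel probability measure on $C^\infty(\mathcal S,\mathbb R^d)^N$ under which the real Fourier coefficients are independent and each has a density.

## B. Proof of Theorem 1

Write $K\varphi=\sum_iW_i\,\varphi\circ F_i$ for the branch part of the transition operator. The main task is to show that $\gamma^T\nabla K^T\varphi$ decays exponentially. If $N=0$ then $K=0$, and only the last two paragraphs of B.5 are needed. We therefore assume $N\ge1$.

For matrices, $\|\cdot\|$, $|\cdot|_F$ and $|\cdot|_*$ are the operator, Frobenius and nuclear norms. The nuclear norm bounds both the trace and the Frobenius norm.

### B.1. Coincidences between Paths

An *edge* is a pair $(x,i)\in\mathcal S\times\{1,\dots,N\}$, directed from $x$ to $F_i(x)$. We view a perturbation as a function on edges, $g(x,i)=g_i(x)$. For a non-empty word $v$, let $e_v=e_v(s)$ be the last edge of the path that follows $v$ from $s$. Call $(g,\theta)$ *sparse* if every finite set of edges has at least as many distinct end points (sources and targets together) as edges.

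**Lemma 1.** *For each $\theta$, the pair $(g,\theta)$ is almost surely sparse. Almost surely it is sparse for almost every $\theta$, and for every $\theta$ if $n<d$ or $N=1$.*

*Proof.* A violation consists of distinct points $x_1,\dots,x_l$ and $l'>l$ equations $F_i(x_a)=x_b$ with distinct pairs $(a,i)$. There are countably many such patterns, and none if $N=1$.

Fix a pattern. Condition on the Fourier coefficients of degree greater than $l$, and let $z\in\mathbb R^D$ collect the others. Trigonometric polynomials of degree $l$ interpolate arbitrary values at $l$ distinct points, so the equations define a submersion in $z$. Their solutions $(x,z)$ form a manifold of dimension $D+d(l-l')\le D-d$, whose projection to $z$ is null. If $\theta$ is also a variable, the dimension is at most $D-d+n$, which settles the case $n<d$.

The non-sparse pairs form an $F_\sigma$ set, as one sees by imposing a lower bound on the distances between the $x_a$. Fubini's theorem gives the remaining claim. ∎

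**Lemma 2.** *Let $(g^0,\theta^0)$ be sparse, $m,M\ge1$ and $\eta>0$. There is a neighbourhood $\mathcal N$ of $(g^0,\theta^0)$ and a finite cover of $\mathcal S$ by open patches with the following property. For each patch, the words of length $m$ split into at most $2(m+1)^2$ classes. Each class $\mathcal W$ that is not a singleton has real functions $(b_\alpha)_{\alpha\in\mathcal W}$ on edges, trigonometric polynomials in $x$, such that*
$$
\sum_{\alpha\in\mathcal W}|b_\alpha|\le2\ \text{ everywhere},\qquad
\sum_{\alpha\in\mathcal W}\big|b_\alpha(e_v(s))-\mathbf 1_{v=\alpha}\big|\le\eta.\tag{6}
$$
*The second bound holds for $s$ in the patch, $(g,\theta)\in\mathcal N$, and every non-empty $v$ of length at most $m+M$ that is a prefix or an extension of a member of $\mathcal W$, members included.*

*Proof.* Fix $s$ and work at $(g^0,\theta^0)$. Form the directed graph with edges $e_v$, $1\le|v|\le m+M$, and take a breadth-first spanning tree rooted at $s$. By sparsity, at most one edge $e^*$ lies outside the tree.

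Group the words $\alpha$ of length $m$ by the depth of $s_\alpha$ and by the number of times that their path uses $e^*$. There are at most $(m+1)^2$ groups. Within a group $s_\alpha$ determines $\alpha$, because tree paths are unique. Hence at most one word in each group ends at the source of $e^*$ or at one of its ancestors. Make that word a singleton class, and let $\mathcal W$ be the rest of the group. After a path visits $s_\alpha$ with $\alpha\in\mathcal W$, it can use only tree edges, so its depth strictly increases.

Suppose that $e_v=e_\alpha$, where $\alpha,\alpha'\in\mathcal W$ and $v$ is a prefix or extension of $\alpha'$. The longer of the paths $v,\alpha'$ visits $s_\alpha$ at time $|v|$ and $s_{\alpha'}$ at time $m$. These vertices have the same depth, so $|v|=m$. Then $v=\alpha'$ and $s_{\alpha'}=s_\alpha$, whence $v=\alpha$.

We can therefore choose continuous $[0,1]$-valued functions with disjoint supports satisfying $b_\alpha(e_v)=\mathbf 1_{v=\alpha}$ for all the stated $v$. Approximate them uniformly by trigonometric polynomials. By continuity, (6) holds near $(s,g^0,\theta^0)$. Compactness of $\mathcal S$ finishes the proof. ∎

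### B.2. A Divergence Inequality

The next lemma produces the cancellation. Its constant does not depend on the dimensions.

**Lemma 3.** *Let $U:\mathbb T^D\to\mathbb R^{D'}$ be $C^1$, let $X:\mathbb R^{D'}\to\mathbb R^D$ be linear, and put $A=(DU)X$. For every even $q\ge2$,*
$$
\|\operatorname{tr}A\|_{L^q}\le2q\,\big\||A|_F\big\|_{L^q}.
$$

*Proof.* For small $\lambda$, the map $t\mapsto t+\lambda XU(t)$ is a diffeomorphism of $\mathbb T^D$. Hence $\int\det(I+\lambda A)=\int\det(I+\lambda X\,DU)=1$. The coefficient of $\lambda^q$ vanishes, which by the cycle expansion of the determinant means
$$
\sum_{\pi\in S_q}\operatorname{sgn}(\pi)\int\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}(A^{|c|})=0.
$$
Let $x=\|\operatorname{tr}A\|_{L^q}$ and $y=\||A|_F\|_{L^q}$. The identity permutation contributes $x^q$. At most $q^l$ permutations move exactly $l$ points, and $|\operatorname{tr}A^k|\le|A|_F^k$ for $k\ge2$. Hölder's inequality gives $x^q\le\sum_{l=2}^q(qy)^lx^{q-l}$. This is impossible if $x>2qy$. ∎

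### B.3. Charts

Let $\mathcal T\cong\mathbb R^D$ be the space of perturbations that are trigonometric polynomials of at most a given degree. Fix a perturbation $\bar g$, a closed cube $Z\subset\mathcal T$ and a closed ball $\Theta_0\subset\Theta$. Take $g=\bar g+z$, and suppose that $\|DF_i\|\le L$ for $z\in Z$ and $\theta\in\Theta_0$, where $L\ge2$. Define $G_v(s,z)=(F_v(s),z)$.

Later states depend very sensitively on $z$. We control this dependence by reparametrising, at an exponential cost whose rate does not depend on $D$.

**Lemma 4.** *For each $s\in\mathcal S$ and $\theta\in\Theta_0$ there are finite families $\mathcal C_0,\mathcal C_1,\dots$, counted with multiplicity, of $C^2$ charts $\psi=(\sigma,\zeta):\mathbb T^D\to\mathcal S\times Z$, such that:*

1. *the charts in $\mathcal C_0$ have $\sigma\equiv s$, and the images of their $\zeta$ cover $Z$;*
2. *for each $\psi\in\mathcal C_j$ and each $i$ there are $C^2$ maps $\kappa:\mathbb T^D\to\mathbb T^D$ with $\|D\kappa\|\le1$ whose images cover $\mathbb T^D$, and $\mathcal C_{j+1}$ consists of all the maps $G_i\circ\psi\circ\kappa$;*
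3. *$|\mathcal C_j|\le C(NL^{3d})^j$, $\|D\zeta\|\le1$, and $\|D\psi\|,\|D^2\psi\|\le C$, where $C$ does not depend on $j,s,\theta$.*

We use the Yomdin–Gromov algebraic lemma (Gromov, 1987; Binyamini and Novikov, 2021). It states that a semialgebraic subset of $[0,1]^{D'}$ of dimension at most $D$ is the union of the images of at most $c$ maps of class $C^\nu$ on $(0,1)^D$, whose partial derivatives up to order $\nu$ are bounded by one. Here $c$ depends only on $D'$, $\nu$, and the number and degrees of the defining polynomials.

*Proof.* Put $\nu=\max(D,2)$. Let $[\psi]$ be the largest supremum norm of a partial derivative of $\psi$ of order $1,\dots,\nu$. We reparametrise once every $b$ steps. Constants denoted by $c$ do not depend on $b$.

For $|v|=b$ we have $\|DG_v\|\le cL^b$. If $[\psi]\le\eta_0$ and $\eta_0$ is small enough in terms of $b$, the chain rule gives
$$
[G_v\psi]\le cL^b\eta_0+C(b)\eta_0^2\le2cL^b\eta_0.
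$$
Cut $\mathbb T^D$ into at most $cL^b$ cubes of side at most $L^{-b/\nu}$, each parametrised by a homothety $\iota$ of $[0,1]^D$. Let $\Psi$ be $\eta_0^{-1}$ times a lift to $\mathbb R^d$ of the state component of $G_v\psi\iota$. Its derivatives of order $\nu$ are at most $c$, and its first derivatives are at most $cL^b$. By Taylor's theorem, $\Psi$ is within $c$ in $C^\nu$ of a polynomial $R$ of degree less than $\nu$. The range of $R$ is covered by $cL^{bd}$ unit cubes.

Apply the algebraic lemma, with smoothness $\nu+1$, to the part of the graph of $R$ with values in each unit cube. The resulting maps extend to $C^\nu$ maps on the closed cube. We obtain at most $cL^{bd}$ maps $\kappa_0:[0,1]^D\to[0,1]^D$ whose images cover $[0,1]^D$, with $[\kappa_0],[R\kappa_0]\le c$. Consequently $[G_v\psi\iota\kappa_0]\le c\eta_0$.

Finally, cut the domain of $\kappa_0$ into cubes of side $2c'$, and parametrise each over $\mathbb T^D$ by $t\mapsto x_0+c'(\sin2\pi t_l)_l$. This multiplies the derivative bounds by $O(c')$. For a small $c'$ independent of $b$, we have found at most $c_0L^{b(d+1)}$ maps $\kappa$ covering $\mathbb T^D$, with $\|D\kappa\|\le1$ and $[G_v\psi\kappa]\le\eta_0$. Since $c_0$ is independent of $b$, we can fix $b$ with $c_0\le L^b$. The count is then at most $L^{3db}$.

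Build $\mathcal C_0$ from sine parametrisations of small subcubes of $Z$, so that $[\psi]\le\eta_0$ and $\|D\zeta\|\le1$. Use the maps $\kappa$ above when $b$ divides $j+1$, and the identity otherwise. All three properties follow. ∎

### B.4. Decay of the Gradient

**Lemma 5.** *Let $(g^0,\theta^0)$ be sparse and satisfy (5). There are $\delta>0$, an open neighbourhood $\mathcal U$ of $g^0$, a closed ball $\Theta_0$ about $\theta^0$, and a space $\mathcal T$ as above, with the following property. Whenever $Z\subset\mathcal T$ is a closed cube and $\bar g+Z\subset\mathcal U$, there is a $C$ such that, for all $T$ and all smooth $\varphi$,*
$$
\int_Z\ \sup_{s\in\mathcal S,\,\theta\in\Theta_0}\gamma^T|\nabla K^T\varphi(s)|\,dz\le Ce^{-\delta T}\|\varphi\|_{C^2}.
$$

*Proof.* **Step 1: constants.** The order of the choices matters. Let $L\ge2$ bound $\|DF_i\|$ near $(g^0,\theta^0)$. Choose $\delta>0$ so that $\beta=\gamma e^{5\delta}$ satisfies $\beta<1$ and $\beta\Lambda(g^0,\theta^0)<1$. Choose an even $q\ge(\log N+3(d+n)\log L)/\delta$, and set
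$$
k=\lceil q\log L/\delta\rceil,\qquad c_*=4q+1+\sqrt{k+d}.
$$
Since $\beta^m\Lambda_m$ decays exponentially, there is an $m$ with
$$
\beta^m\Lambda_m(g^0,\theta^0)<\varepsilon:=\frac1{16\,d\,c_*(m+1)^2}.
$$
Next choose $M$ and $\eta$ with
$$
2\eta mL^{2m}+2L^m\beta^M\le\varepsilon(1-\beta).\tag{7}
$$
Apply Lemma 2, and let the degree of $\mathcal T$ be at least that of every $b_\alpha$. Choose $\mathcal U\times\Theta_0\subset\mathcal N$ on which $\|DF_i\|\le L$ and $\beta^m\Lambda_m\le\varepsilon$.

Now fix $\bar g$ and $Z$. Below, $C$ may depend on all these choices, but not on $T,j,s,\theta,\varphi$ or the chart.

**Step 2: norms.** Fix $T,s,\theta$, assume $\|\varphi\|_{C^2}\le1$, and put $\tau=e^{-\delta T}$. For the charts of Lemma 4 and a function $y$ on $\mathcal S\times Z$, define
$$
\omega_\psi=\det(\tau^2I+D\zeta^\top D\zeta)^{1/2},\qquad
\|y\|_j^q=\sum_{\psi\in\mathcal C_j}\int_{\mathbb T^D}|y\circ\psi|^q\,\omega_\psi.
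$$
Since $\omega_\psi\ge|\det D\zeta|$, the area formula gives $\|y(s,\cdot)\|_{L^q(Z)}\le\|y\|_0$.

For any matrix $B$, the bound $\|D\kappa\|\le1$ implies
$$
\tau^2I+D\kappa^\top B^\top B\,D\kappa\succeq D\kappa^\top(\tau^2I+B^\top B)D\kappa.
$$
Hence $\omega_{G_i\psi\kappa}\ge(\omega_\psi\circ\kappa)|\det D\kappa|$. The area formula now gives $\sum_i\|y\circ G_i\|_j^q\le\|y\|_{j+1}^q$, and by iteration
$$
\Big\|\max_{|v|=l}|y\circ G_v|\Big\|_j\le\|y\|_{j+l}.\tag{8}
$$

Regard $u_j=K^{T-j}\varphi$ as a function on $\mathcal S\times Z$. By induction, $|u_j|\le1$ and $|\nabla_su_j|\le CL^{T-j}$. Put $A_j=\beta^{T-j}\|\nabla_su_j\|_j$. We will show that
$$
A_j\le\tfrac12\max_{j<l\le T}A_l+Ce^{3\delta T}\qquad(0\le j\le T-m).\tag{9}
$$
Fix such a $j$. For $0\le l\le T-j-m$, let $Y_l=\max_{|v|=m+l}|\nabla_su_{j+m+l}|\circ G_v$, and define
$$
H=\varepsilon\beta^{-m}Y_0+2\eta mL^{2m}\sum_{l\ge0}Y_l+2L^m\sum_{l>M}Y_l.
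$$
By (8), $\beta^{T-j}\|Y_l\|_j\le\beta^{m+l}A_{j+m+l}$. With (7), this gives
$$
\beta^{T-j}\|H\|_j\le2\varepsilon\max_{l>j}A_l.\tag{10}
$$

**Step 3: the gradient as a trace.** In this step $s$ is a variable state. Fix a coordinate vector $\xi\in\mathbb R^d$. For $|\alpha|=m$, set $c_\alpha=W_\alpha DF_\alpha\xi$ and $y_\alpha=(\nabla_su_{j+m})\circ G_\alpha$. Then
$$
\Big|\langle\xi,\nabla_su_j\rangle-\sum_\alpha\langle c_\alpha,y_\alpha\rangle\Big|\le C,\qquad
\Big(\sum_\alpha|c_\alpha|^2\Big)^{1/2}\le\varepsilon\beta^{-m},\qquad
\sum_\alpha|c_\alpha|\le L^m.
$$
Work in one patch. For a class $\mathcal W$, write $\Gamma_{\mathcal W}=\sum_{\alpha\in\mathcal W}\langle c_\alpha,y_\alpha\rangle$. For a singleton, $|\Gamma_{\mathcal W}|\le H$. For any other class, define
$$
\Phi=(c_\alpha\,u_{j+m}\circ G_\alpha)_{\alpha\in\mathcal W}\in(\mathbb R^d)^{\mathcal W},\qquad
\Xi:(\mathbb R^d)^{\mathcal W}\to\mathcal T,\quad\Xi x=\sum_\alpha b_\alpha x_\alpha.
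$$
By the chain rule, the derivative of $u_{j+m}\circ G_\alpha$ in a direction $z'\in\mathcal T$ is
$$
\sum_{\alpha=vv',\,v\ne\emptyset}\langle y_\alpha,DF_{v'}(s_v)z'(e_v)\rangle
+\sum_{\substack{v=\alpha v',\,v'\ne\emptyset\\|v|\le T-j}}W_{v'}(s_\alpha)\langle\nabla_su_{j+|v|}(s_v,z),z'(e_v)\rangle.
$$
It follows that $\|D\Phi\|\le C(1+\sum_lY_l)$. For $z'=\Xi x$, (6) shows that the derivative equals $\langle y_\alpha,x_\alpha\rangle+\sum_{\alpha'}\langle y_{\alpha\alpha'},x_{\alpha'}\rangle$, where
$$
\sum_{\alpha'}|y_{\alpha\alpha'}|\le\eta mL^mY_0+\eta\sum_{1\le l\le M}Y_l+2\sum_{l>M}Y_l.
$$
Let $\Delta$ be the block-diagonal matrix with blocks $c_\alpha y_\alpha^\top$. Then $\operatorname{tr}\Delta=\Gamma_{\mathcal W}$ and $|\Delta|_F\le H$, while
$$
|(D_z\Phi)\Xi-\Delta|_*\le\eta mL^{2m}\sum_{l\ge0}Y_l+2L^m\sum_{l>M}Y_l+C.\tag{11}
$$
The final constant accounts for the derivatives of the $c_\alpha$.

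**Step 4: localisation.** Fix $\psi\in\mathcal C_j$, and compose all functions on $\mathcal S\times Z$ with $\psi$. Let $h=c_1\tau$, where $c_1>0$ is a small constant with the same permitted dependence as $C$. For $t_0\in\mathbb T^D$, put $\chi(t)=h^{-D/q}\chi_0((t-t_0)/h)$. Here $\chi_0\ge0$ is a fixed smooth function supported in the unit ball, with $\|\chi_0\|_{L^q}=1$. Thus $\|\chi\|_{L^q}=1$ and $\|\nabla\chi\|_{L^q}\le C/\tau$.

For small $c_1$, the map $\sigma$ sends the ball $|t-t_0|\le h$ into a single patch. Moreover, $\log\omega_\psi$ is $C/\tau$-Lipschitz, because singular values are Lipschitz functions of a matrix. So we may assume that $\omega_\psi$ varies by a factor of at most 2 on this ball. Let $B=D\zeta(t_0)$. There are two cases.

*More than $k$ singular values of $B$ are below $\tau$.* Then $\omega_\psi(t_0)\le C\tau^k\le CL^{-qT}$, so
$$
\omega_\psi(t_0)^{1/q}\|\chi\nabla_su_j\|_{L^q}\le C.\tag{12}
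$$

*At most $k$ singular values of $B$ are below $\tau$.* Intersect the span of the other right singular vectors with $\ker D\sigma(t_0)$. This gives a subspace $E$ of codimension at most $k+d$ on which $|Bx|\ge\tau|x|$. For a class $\mathcal W$ that is not a singleton, let $\Pi$ be the orthogonal projection onto $\Xi^{-1}(BE)$, and put $X=(B|_E)^{-1}\Xi\Pi$. Then
$$
\operatorname{rank}(I-\Pi)\le k+d,\qquad\|X\|\le C/\tau,\qquad D\psi(t_0)X=(0,\Xi\Pi).
$$
On the ball, $\|D\psi(t)X-(0,\Xi\Pi)\|\le Cc_1$, with this $C$ independent of $c_1$. Take $c_1$ so small that the product of $D\Phi$ with this difference has nuclear norm at most $\eta(1+\sum_lY_l)$. For $U=\chi\cdot(\Phi\circ\psi)$, (11) then gives
$$
(DU)X=\chi\Delta\Pi+R,\qquad|R|_*\le\chi(H+C)+C|\nabla\chi|/\tau.
$$
Also $|\operatorname{tr}\Delta(I-\Pi)|\le\sqrt{k+d}\,H$. Therefore
$$
\chi|\Gamma_{\mathcal W}|\le|\operatorname{tr}((DU)X)|+\sqrt{k+d}\,\chi H+|R|_*,\qquad
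|(DU)X|_F\le\chi H+|R|_*.
$$
Lemma 3 yields $\|\chi\Gamma_{\mathcal W}\|_{L^q}\le c_*\|\chi H\|_{L^q}+C\tau^{-2}$, a bound that also holds for singletons. Summing over the classes and the $d$ coordinate vectors,
$$
\|\chi\nabla_su_j\|_{L^q}\le2dc_*(m+1)^2\|\chi H\|_{L^q}+C\tau^{-2}.\tag{13}
$$

For any function $y$, the integral $\int\omega_\psi(t_0)\|\chi y\|_{L^q}^q\,dt_0$ is within a factor of 2 of $\int|y|^q\omega_\psi$. Multiply (13) by $\omega_\psi(t_0)^{1/q}$, which is at most $C$, and use (12) at the remaining $t_0$. Taking the $L^q$ norm over $t_0$ and over all charts gives
$$
\|\nabla_su_j\|_j\le4dc_*(m+1)^2\|H\|_j+C\tau^{-2}|\mathcal C_j|^{1/q}.
$$
The choice of $q$ ensures $|\mathcal C_j|^{1/q}\le Ce^{\delta T}$. Together with (10) and the definition of $\varepsilon$, this proves (9).

**Step 5: the supremum.** For $j>T-m$, the pointwise gradient bound gives $A_j\le Ce^{\delta T}$. Hence (9) implies $A_0\le Ce^{3\delta T}$. For each fixed $(s,\theta)$ we conclude that
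$$
\gamma^T\|\nabla K^T\varphi(s)\|_{L^q(Z)}\le Ce^{-2\delta T}.
$$
In the norm $|s|+C|\theta|$, with $C$ large, the maps $(s,\theta)\mapsto(F_i(s),\theta)$ are $L$-Lipschitz. By induction, the second derivatives of $K^T\varphi$ in $(s,\theta)$ are at most $CL^{2T}$. The supremum of $|\nabla K^T\varphi|$ over $\mathcal S\times\Theta_0$ is thus within $C$ of its maximum over an $L^{-2T}$-net. This net has at most $CL^{2T(d+n)}\le Ce^{q\delta T}$ points, so taking the maximum costs a factor $Ce^{\delta T}$ in $L^q(Z)$. The lemma follows. ∎

### B.5. The Gradient Formula

By second countability, countably many of the sets $\mathcal U\times\operatorname{int}\Theta_0$ from Lemma 5 cover all sparse pairs satisfying (5). Fix one of them, and let $\varphi_k(s)=e^{2\pi\mathrm ik\cdot s}$. Condition on the Fourier coefficients of $g$ outside $\mathcal T$. The remaining coefficients have a joint density, and the corresponding slice of $\mathcal U$ is a countable union of closed cubes. Since $\|\varphi_k\|_{C^2}\le C(1+|k|)^2$, Lemma 5 and Tonelli's theorem show that, for almost every $g\in\mathcal U$,
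$$
\sum_{k\in\mathbb Z^d}\sum_{T\ge0}(1+|k|)^{-d-3}\gamma^T\sup_{s,\,\theta\in\Theta_0}|\nabla K^T\varphi_k(s)|<\infty.\tag{14}
$$
Discard these countably many null sets. Let $\Theta_g$ be the union of those $\operatorname{int}\Theta_0$ for which $g\in\mathcal U$. This set contains every $\theta$ for which $(g,\theta)$ is sparse and satisfies (5). Lemma 1 therefore gives all the claims about its size.

Now take any smooth reward and any $p_1$. The closed-loop transition operator preserves joint continuity in $(s,\theta)$. Hence $V^\theta(s)$ is jointly continuous, and $\rho^\theta$ is weakly continuous in $\theta$. The Bellman equation gives $V^\theta=\sum_T\gamma^TK^T\tilde r_\theta$, where
$$
\tilde r_\theta(s)=r(s,\mu_\theta(s))+\gamma\int p(s'|s,\mu_\theta(s))V^\theta(s')\,ds'.
$$
By A.1, each $s$-derivative of $\tilde r_\theta$ is bounded uniformly on $\Theta_0$. Its Fourier coefficients are therefore uniformly $O((1+|k|)^{-d-3})$, and they are continuous in $\theta$. By (14), $\nabla_sV^\theta(s)$ exists and is continuous on $\mathcal S\times\Theta_g$. Substituting (1) into $Q^\theta=r+\gamma PV^\theta$ shows that $\nabla_aQ^\theta(s,a)$ is jointly continuous.

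Telescoping the Bellman equation along a trajectory of $\mu_{\theta'}$ gives
$$
J(\theta')-J(\theta)=\int\big[Q^\theta(s,\mu_{\theta'}(s))-Q^\theta(s,\mu_\theta(s))\big]\rho^{\theta'}(ds).
$$
Uniformly in $s$, the bracket equals $(\theta'-\theta)^\top\nabla_\theta\mu_\theta(s)\nabla_aQ^\theta(s,\mu_\theta(s))+o(|\theta'-\theta|)$. Weak continuity of $\rho^\theta$ now gives (2), and shows that its right-hand side is continuous in $\theta$. ∎

## C. Proof of Theorem 2

Put $\lambda=\gamma L|w|_2>1$. We will take an integer $M$ large and then $\epsilon$ small, which loses no generality. Constants in $O(\cdot)$ depend only on $w,L,\gamma$.

**The system.** Partition the circle into $4(M+1)$ equal arcs $I_c$. Let $b_c:\mathbb T\to[0,1]$ be smooth, equal to one on $I_c$, and supported in an arc of length $1/(2M+2)$. For $s=(x,y)\in\mathbb T^2$ and $a\in\mathbb R^N$, set
$$
f_i(s,a)=\Big(Lx+a_i,\ y+\frac1{M+1}\Big),\qquad\mu_\theta(s)_i=\sum_c\theta_{ic}b_c(y).
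$$
Take $\Theta$ to be a small ball about zero, and $g$ small in $C^1$. Then $\|DF_i-\operatorname{diag}(L,1)\|\le\epsilon$, which gives claim 1. Moreover, a path that starts with $y\in\operatorname{supp}b_c$ stays outside $\operatorname{supp}b_c$ for the next $M$ steps.

Each $F_i$ is a covering of degree $L$ with Jacobian $L(1+O(\epsilon))$. Composition with $F_i$ therefore changes $L^2$ norms by a factor $1+O(\epsilon)$.

**A Lipschitz objective gives a Lipschitz value.** Suppose that, on some ball $B$, the objective is Lipschitz for every smooth reward and every initial density. Take $r=\varphi(x)=\cos2\pi kx$. By the uniform boundedness principle on $L^1(\mathcal S)$, the function $V(s,\theta)=V^\theta(s)$ is Lipschitz in $\theta\in B$, uniformly in $s$.

Add $h$ to all the parameters $\theta_{1c}$ and subtract the two Bellman equations. For $\theta$ in a smaller ball $B'$, this bounds
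$$
\big|V^\theta\big(F_1(s)+(h\textstyle\sum_cb_c(y),0)\big)-V^\theta(F_1(s))\big|
$$
by a constant times $|h|$. Since $\sum_cb_c\ge1$ and $F_1$ is onto, $V$ is Lipschitz in $x$. Its bounded modulus of continuity in $y$ then satisfies $\Omega(h)\le\text{const}\cdot h+\gamma\,\Omega((1+\epsilon)h)$. As $\gamma(1+\epsilon)<1$, iteration shows that $V$ is Lipschitz on $\mathcal S\times B'$.

**Near orthogonality.** Fix $\chi\in C_c^\infty(B')$ with $\int\chi^2=1$. Use the norm and inner product of $L^2(\chi(\theta)^2\,ds\,d\theta)$. Put
$$
G_i(s,\theta)=(F_i(s),\theta),\quad U_i=V\circ G_i,\quad v_i=(\partial_xV)\circ G_i,\quad A=\|\partial_xV\|<\infty.
$$
Then $\|v_i\|=(1+O(\epsilon))A$. Differentiating $V=\varphi+\gamma\sum_iw_iU_i$ in $y$ gives $\|\partial_yV\|=O(\epsilon)A$. Differentiating in $x$ then gives
$$
\Big\|\partial_xV-\varphi'-\gamma L\sum_iw_iv_i\Big\|=O(\epsilon)A.\tag{15}
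$$
Write $\partial_{jc}=\partial/\partial\theta_{jc}$. For small $\epsilon$ we have $\gamma\|K\|\le\sqrt\gamma$ on this $L^2$ space, so
$$
\partial_{jc}V=\sum_{t\ge0}\gamma^{t+1}K^t(w_jb_cv_j),\qquad
\partial_{jc}U_i=\mathbf 1_{i=j}\,b_cv_i+(\partial_{jc}V)\circ G_i.
$$
On $\{y\in I_c\}$, the terms with $t<M$ contribute nothing to $(\partial_{jc}V)\circ G_i$. On that set, therefore, $\partial_{jc}U_i=\mathbf 1_{i=j}v_i$ up to an error of norm $O(\gamma^{M/2})A$.

Integrate by parts in $\theta$, using $|U_i|\le1/(1-\gamma)$. For $i\ne j$, and with $C$ independent of $k$,
$$
\Big|\int_{y\in I_c}\chi^2\big(\partial_{ic}U_i\,\partial_{jc}U_j-\partial_{jc}U_i\,\partial_{ic}U_j\big)\Big|\le CA,\qquad
\Big|\int_{y\in I_c}\chi^2\varphi'\,\partial_{ic}U_i\Big|\le C\|\varphi'\|.
$$
In the first integral the second derivatives cancel, so the bound extends to Lipschitz functions by mollification. The second bound holds for every $i$. Summing over $c$, with $\epsilon'=\epsilon+M\gamma^{M/2}$, we obtain
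$$
|\langle v_i,v_j\rangle|\le O(\epsilon')A^2+CA\quad(i\ne j),\qquad
|\langle\varphi',v_i\rangle|\le O(\epsilon')A\|\varphi'\|+C\|\varphi'\|.
$$

**The contradiction.** Expanding the squared norm of $\varphi'+\gamma L\sum_iw_iv_i$ and using (15) gives
$$
A^2\ge\|\varphi'\|^2+\lambda^2A^2-O(\epsilon')\big(A^2+\|\varphi'\|^2\big)-C\big(A+\|\varphi'\|\big).
$$
Choose $M$ and then $\epsilon$ so that the coefficient $O(\epsilon')$ is below $\frac12\min(1,\lambda^2-1)$. These choices depend only on $w,L,\gamma$. It follows that
$$
\|\varphi'\|^2+(\lambda^2-1)A^2\le2C\big(A+\|\varphi'\|\big),
$$
which bounds $\|\varphi'\|$ independently of $k$. But $\|\varphi'\|=\sqrt2\,\pi k$. This contradiction proves claim 2. ∎
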